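# Secrecy in the 2-User Symmetric Deterministic Interference Channel When a Cooperating Transmitter May Deviate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the secrecy capacity region of the 2-user symmetric linear deterministic interference channel with limited-rate transmitter cooperation, when either transmitter may deviate arbitrarily to help its own receiver eavesdrop. The transmitters confer before a single block of transmission, a deviating transmitter can reach its receiver only through the channel, and reliability is required when neither deviates. The region is obtained under strong and weak secrecy, for every interference strength and cooperation rate. When the interference is no stronger than the signal, cooperation is useless. When it is stronger, cooperation is necessary for a nonzero rate, and any positive cooperation rate suffices to serve both users. For an explicit range of parameters, the capacity region is not convex. If zero error and perfect secrecy are required, and the interference is stronger than the signal, at most one user can be served.

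## I. Introduction

Cooperation between transmitters can cancel interference and protect messages at the same time. It also gives each transmitter the data or the random bits on which the secrecy of the other user depends. A base station that is compromised, or that belongs to a competing operator, can pass these bits to its own subscriber over the air. This raises the following question: how much secrecy can cooperation provide, if it must hold whatever the other transmitter does?

The 2-user symmetric linear deterministic interference channel (SLDIC) with transmitter cooperation and secrecy constraints was introduced by Mohapatra and Murthy [1], and outer bounds were given in [2]. The capacity region without secrecy is known [3]. Related results cover the SLDIC without cooperation [4], Gaussian channels with common randomness [5], and the Z channel with cooperation [6]. All these works assume that the transmitters follow the scheme.

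The closest work on deviations is that of Yates, Tse and Li [7], who introduced robust secrecy. They treat one deterministic channel without cooperation, and allow only deviations that harm neither the deviator's secrecy rate nor the reliability of the other link. A Gaussian relay that helps an eavesdropper is studied in [8], and hidden signaling through a cryptographic protocol in [9]. The SLDIC with cooperation and unrestricted deviations does not appear to have been considered.

In this paper, its capacity region is found for the conferencing model of Willems [10], in which the cooperative bits are exchanged before the block is sent. Let $m$ and $n$ be the numbers of levels of the direct and cross links, let $\alpha\triangleq n/m$, and let $C$ be the capacity of the cooperative link. The main findings are:

1. For $\alpha\le1$, each user obtains $m-n$, regardless of $C$.
2. For $\alpha\ge2$, the symmetric capacity is $\min\{C/2,\,n-m\}$. The transmitters relay each other's data, and each jams the route by which the other could leak it.
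3. For $1<\alpha<2$, a second scheme, based on a jointly generated random string, enlarges the region when $C>2(n-m)$. The resulting region can be nonconvex, so time sharing fails.
4. For $\alpha>1$, zero error and perfect secrecy cannot be provided to both users.

Several tools are borrowed. Lemma 1 is the standard random construction of an extractor in sampler form [11]. It is inverted at the encoder as in [12], and used against bounded leakage as in the bounded-storage model [13]. Lemma 2 is a random-coding relative of the mergers in [14], and the three-message coin toss follows the pattern of [15]. The outer bound uses the exponential sampling of [16], and a stopping-time argument in the spirit of [17].

*Notation:* Boldface letters denote binary vectors and matrices, $\oplus$ is modulo-2 addition, and $(x)^+\triangleq\max\{x,0\}$. Logarithms are to base 2, and $\{i,j\}=\{1,2\}$. The *density* of a subset of a finite set is the fraction of elements it contains.

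## II. System Model

Fix integers $m\ge1$ and $n\ge0$ and a real number $C\ge0$. Let $d\triangleq|n-m|$. The inputs of transmitter $i$ over $N$ channel uses are stacked level by level, top level first, into a vector $\mathbf x_i$ of length $N\max\{m,n\}$. With $\mathbf D$ denoting the downshift by $Nd$ positions, the channel of [1] is

$$
\mathbf y_i=\mathbf x_i\oplus\mathbf D\mathbf x_j\quad(\alpha\le1),\qquad\quad
\mathbf y_i=\mathbf x_j\oplus\mathbf D\mathbf x_i\quad(\alpha>1).\tag{1}
$$

The *state* $S_i$ of transmitter $i$ takes finitely many values. It consists of a message $W_i$, uniform on $\mathcal W_i$, and private randomness. The two states are independent.

The transmitters first exchange bits over a secure link, one at a time, in an order fixed by the code. Each bit is a function of the sender's state and the earlier bits, and each transmitter sends at most $NC$ bits. The transcript is denoted by $\mathbf v$, its length by $L$, and its first $\tau$ bits by $\mathbf v^\tau$. The input $\mathbf x_i$ is a function of $(S_i,\mathbf v)$, and receiver $i$ outputs $g_i(\mathbf y_i)$. The transmitters observe no channel output. The error probability refers to the *honest run*, in which both transmitters follow the code.

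A *deviation* of transmitter $j$ is any rule that computes its cooperative bits from the earlier bits, and its channel input from $\mathbf v$. Receiver $j$ knows the rule. If $\tilde{\mathbf y}_j$ is the resulting output while transmitter $i$ follows the code, the *leakage* of $W_i$ is

$$
\Delta_i\triangleq\max_{\text{deviations of transmitter }j}I(W_i;\tilde{\mathbf y}_j).\tag{2}
$$

A deviation may also use coins $\Omega$ that are independent of $S_i$ and known to receiver $j$, since averaging gives $I(W_i;\tilde{\mathbf y}_j,\Omega)\le\Delta_i$. Taking $\Omega=S_j$ shows that (2) covers the honest run.

A pair $(R_1,R_2)$ is *achievable* if there is a sequence of codes with $N\to\infty$, $\frac1N\log|\mathcal W_i|\to R_i$, vanishing error probability, and $\Delta_1,\Delta_2\to0$. The capacity region $\mathcal C$ is the closure of the set of such pairs.

A state of transmitter $i$ is *consistent* with a prefix $\mathbf w$ if it produces that transmitter's bits of $\mathbf w$ in reply to the preceding bits. Let $A_i(\mathbf w)$ be the probability that $S_i$ is consistent with $\mathbf w$. An honest transcript begins with $\mathbf w$ exactly when both states are consistent with it. Hence,

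$$
p(\mathbf w)=A_1(\mathbf w)A_2(\mathbf w),\quad\text{and }S_1,S_2\text{ are independent given }\mathbf v^\tau.\tag{3}
$$

## III. Main Results

Define the following sets of nonnegative rate pairs:

$$
\begin{aligned}
\mathcal R_A&\triangleq\{R_1,R_2\le n,\ \ R_1+R_2\le\min\{C,2d\}\},\\
\mathcal R_B&\triangleq\{R_1,R_2\le2d,\ \ R_1+R_2\le n,\ \ R_1+R_2+\min\{R_1,R_2\}\le C\}.
\end{aligned}
$$

**Theorem 1.** *For the model of Sec. II,*

$$
\mathcal C=\begin{cases}
[0,m-n]^2,&\alpha\le1,\\
\mathcal R_A\cup\mathcal R_B,&1<\alpha<2,\\
\mathcal R_A,&\alpha\ge2.
\end{cases}
$$

*The region is the same if only $\Delta_i/N\to0$ is required.*

For $\alpha\ge2$, one has $n\le2d$, and so $\mathcal R_B\subseteq\mathcal R_A$. Thus, for every $\alpha>1$, the symmetric capacity is

$$
R_S=\max\left\{\min\left\{\tfrac C2,d\right\},\ \min\left\{\tfrac C3,2d,\tfrac n2\right\}\right\}.\tag{4}
$$

**Corollary 1.** *The region $\mathcal C$ is nonconvex if and only if $1<\alpha<2$ and $2d<C<\frac32\min\{n,4d\}$.*

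*Proof:* Only $1<\alpha<2$ needs to be considered. Let $s\triangleq\min\{n,4d\}>2d$. If $C\le2d$, then $\mathcal C=\mathcal R_A$. If $C\ge3s/2$, the last constraint of $\mathcal R_B$ is redundant, and $\mathcal C=\mathcal R_B$ is convex. Otherwise, let $s'\triangleq\min\{s,d+C/2\}$. Both $(2d,s'-2d)$ and $(s'-2d,2d)$ lie in $\mathcal R_B$. Their midpoint is not in $\mathcal C$, because $s'>\max\{2d,2C/3\}\ge2R_S$. ∎

**Theorem 2.** *Let $\alpha>1$. In the model of Sec. II, every code with zero error and $\Delta_1=\Delta_2=0$ has $|\mathcal W_1|=1$ or $|\mathcal W_2|=1$. Under these requirements, the capacity of a single user is $\min\{C,n,2d\}$.*

## IV. Achievable Schemes

### A. Interference no stronger than the signal $(\alpha\le1)$

Transmitter $i$ sends data on its bottom $m-n$ levels and zeros elsewhere. The cooperative link is not used. Then $\mathbf D\mathbf x_i=\mathbf 0$, so there is no interference and no leakage under any deviation.

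### B. A general scheme for $\alpha>1$

Transmitter $j$ will deliver a codeword of user $i$ to receiver $i$. It can leak this codeword in two ways: directly, on the bottom $m$ levels of receiver $j$, or inside the bits that it asks transmitter $i$ to relay. The scheme limits both routes and removes the remaining leakage by hashing. Two families of functions are needed, each indexed by a $\sigma$-bit seed. In both lemmas, $0<\epsilon<1$.

**Lemma 1.** *Let $1\le r\le k\le\epsilon^22^\sigma$. There are maps $h_s:\{0,1\}^k\to\{0,1\}^r$, $s\in\{0,1\}^\sigma$, with the following properties.*

1. *Each $h_s$ is a bijection in its last $r$ input bits when the others are fixed.*
2. *Suppose $\Pr[\mathbf z\in\mathcal L(O)]\le\eta$ for every choice of lists $\mathcal L(o)$ of size at most $2^r/\epsilon^2$. If $s$ is uniform and independent of $(\mathbf z,O)$, then $(O,s,h_s(\mathbf z))$ is within total variation distance $\epsilon+\eta$ of $(O,s,U)$, where $U$ is uniform and independent of $(O,s)$.*

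*Proof:* Choose all the bijections independently and uniformly. For a set $\mathcal T\subseteq\{0,1\}^{\sigma+r}$ of density $\mu$, call $\mathbf z$ *heavy* if $\Pr_s[(s,h_s(\mathbf z))\in\mathcal T]\ge\mu+\epsilon$.

Fix $\mathcal T$ and $H=\lceil2^r/\epsilon^2\rceil$ distinct strings. For these strings, the number of pairs $(\mathbf z,s)$ with $(s,h_s(\mathbf z))\in\mathcal T$ is a sum of independent hypergeometric variables. There are $H2^\sigma$ draws in all, and the mean is $\mu H2^\sigma$. Hoeffding's bound holds for sampling without replacement [18, Theorem 4], so all $H$ strings are heavy with probability at most $\exp(-2\epsilon^2H2^\sigma)$.

There are at most $2^{kH+2^{\sigma+r}}\le2^{2\epsilon^2H2^\sigma}$ choices of the strings and $\mathcal T$. Hence, for some family, every $\mathcal T$ has fewer than $H$ heavy strings. Given a test set $\mathcal T_o$ for each $o$, let $\mathcal L(o)$ be its heavy strings. The probability of passing the test then exceeds that for $(O,s,U)$ by at most $\epsilon+\eta$. ∎

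**Lemma 2.** *Let $3k+2\le\epsilon2^\sigma$. There are permutations $\pi_b$ of $\{0,1\}^k$, $b\in\{0,1\}^\sigma$, such that, for every set $\mathcal E$ of density at most $\epsilon/12$, the set*

$$
\mathcal E^*\triangleq\Big\{\mathbf z:\ \max_{\mathbf u}\Pr_b[\pi_b(\mathbf z)\oplus\mathbf u\in\mathcal E]\ge\epsilon\Big\}
$$

*satisfies $|\mathcal E^*|\le|\mathcal E|$.*

*Proof:* The claim is trivial for the empty set. Choose the permutations independently and uniformly. Fix $\mathcal E$ of size $H\ge1$, together with $H$ distinct strings $\mathbf z$ and a shift $\mathbf u(\mathbf z)$ for each.

Reveal the $H2^\sigma$ values $\pi_b(\mathbf z)$ one at a time. Each lies in $\mathcal E\oplus\mathbf u(\mathbf z)$ with conditional probability at most $H/(2^k-H)\le\epsilon/6$. The probability that at least $\epsilon H2^\sigma$ of them do so is therefore at most $(e/6)^{\epsilon H2^\sigma}\le2^{-(3k+2)H}$. There are at most $2^{3kH}$ choices for each $H$, and $\sum_{H\ge1}2^{-2H}<1$. ∎

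**Proposition 1.** *Let $\alpha>1$. A pair of positive rationals $(R_1,R_2)$ is achievable if there are rationals $T_i>0$ and $P_i,K_i\ge0$ such that, for $i=1,2$,*

$$
\begin{aligned}
&\text{(a)}\quad T_i\le d\ \text{ and }\ P_i+K_i\le\min\{m,\ d+P_j\},\\
&\text{(b)}\quad T_i+P_i+K_i=R_i+P_j,\\
&\text{(c)}\quad K_i=0\ \text{ or }\ P_i\ge R_i,\\
&\text{(d)}\quad T_1+K_1+K_2+\max\{P_1,\ T_2+P_2\}<C.
\end{aligned}
$$

*Proof:* Let $N$ be a large multiple of all the denominators. Set

$$
\sigma=\lceil\sqrt N\rceil,\quad\epsilon=2^{-\sigma/3},\quad\beta=2^{-2\sigma},\quad r_i=NR_i-\lceil N^{3/4}\rceil.
$$

The symbols $h$ and $\pi$ denote the families of Lemmas 1 and 2, at the lengths required. All seeds are uniform and independent.

*Codewords.* The message $W_i$ has $r_i$ bits. Its codeword is $\mathbf z_i=(\mathbf k_i,\mathbf t_i,\mathbf p_i)$, with parts of lengths $NK_i$, $NT_i$ and $NP_i$. The part $\mathbf k_i$ is generated jointly in Stage 2 below. Transmitter $i$ draws a private seed $s_i$ and chooses $(\mathbf t_i,\mathbf p_i)$ uniformly, except that the last $r_i$ bits are set so that

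$$
h_{s_i}(\mathbf z_i)=W_i.\tag{5}
$$

If $K_i=0$, this is done at the start. Otherwise, these bits belong to $\mathbf p_i$ by (c), and are set after Stage 2.

Since $W_i$ is uniform, the following experiment has the same law, under every deviation of transmitter $j$: draw $(\mathbf t_i,\mathbf p_i)$ uniformly and independently of $s_i$, and define $W_i$ by (5). This form is used in the analysis. In particular, $s_i$ is independent of $\mathbf v$.

*Cooperation.* There are three stages.

1. Transmitter 2 draws a seed $s_0$. It sends a string $\mathbf c$ of length $N(T_1+T_2)+\sigma$, chosen uniformly subject to $h_{s_0}(\mathbf c)=\mathbf t_2$. Transmitter 1 then sends $\mathbf t_1$. Finally, transmitter 2 sends $s_0$.
2. Transmitter 1 sends a uniform string $\mathbf a_1$ of length $N(K_1+K_2)$. Transmitter 2 replies with a uniform string $\mathbf a_2$ of the same length. Transmitter 1 then sends a seed $b_0$. Both set $\mathbf k=(\mathbf k_1,\mathbf k_2)=\pi_{b_0}(\mathbf a_1)\oplus\mathbf a_2$.
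3. The transmitters send $\mathbf p_1$ and $\mathbf p_2$.

By (d), each transmitter sends fewer than $NC$ bits for large $N$.

*Transmission.* Transmitter $j$ draws a private seed $b_j$ and forms

$$
\mathbf f_i=\big(\mathbf t_i,\ \mathbf 0_{N(d-T_i)},\ \mathbf p_i,\ \pi_{b_j}(\mathbf k_i)\big).
$$

By (a), this vector has at most $Nn$ entries. With entries numbered from the top, and $x_i[l]=0$ for $l\le0$, transmitter $j$ sends

$$
x_j[l]=f_i[l]\oplus x_i[l-Nd],\qquad1\le l\le N(d+P_i+K_i).\tag{6}
$$

All its remaining entries are fresh private random bits.

The entries of $\mathbf x_i$ used in (6) have index at most $N(P_i+K_i)\le N(d+P_j)$. By induction on $l$, for both users together, the first $N(d+P_j)$ entries of $\mathbf x_i$ are functions of $\mathbf v$ alone. Hence, transmitter $j$ can compute (6).

In $4\sigma$ further channel uses, the transmitters take turns to send $(s_1,b_1)$ and $(s_2,b_2)$ on their top levels, while the other is silent. Both receivers hear these bits, as $m\ge1$. In the honest run, $\mathbf y_i$ begins with $\mathbf f_i$, so receiver $i$ recovers $\mathbf z_i$ and $W_i$ without error. The rates tend to $(R_1,R_2)$.

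*The eavesdropper's observation.* Fix a deterministic deviation of transmitter $j$. The output at receiver $j$ consists of:

- the string $\mathbf t_j$, padded with zeros;
- $NP_j$ bits that are a function of $\mathbf v$;
- the string $\tilde{\mathbf k}=\pi_{b_i}(\mathbf k_j)\oplus\mathbf u$, where $\mathbf u$ is a function of $\mathbf v$;
- jammed entries, which are uniform and independent of $W_i$, $\mathbf v$ and the seeds;
- the last $4\sigma$ outputs, which are determined by $s_i$, $b_i$ and $4\sigma n$ input bits that are a function of $\mathbf v$.

Let $\Lambda$ collect the $NP_j$ bits, the $4\sigma n$ input bits and $b_i$, and let $O\triangleq(\mathbf t_j,\tilde{\mathbf k},\Lambda)$. It suffices to bound $I(W_i;O,s_i)$. The seed $s_i$ is independent of $(\mathbf z_i,O)$, so Lemma 1 applies once its list condition is verified. This takes four steps.

*Step 1: For any sets $\mathcal A(\mathbf t_j)$ of density at most $\beta$, $\Pr[\mathbf t_i\in\mathcal A(\mathbf t_j)]\le3\epsilon$.*

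If transmitter 2 deviates, then $\mathbf c$ is fixed, $\mathbf t_1$ is uniform, and $\mathbf t_2$ takes at most $2^\sigma$ values. The probability is at most $2^\sigma\beta\le\epsilon$.

If transmitter 1 deviates, then $\mathbf c$ is uniform and independent of $s_0$, and $\mathbf t_1$ is a function of $\mathbf c$. Lists of size $2^{NT_2}/\epsilon^2$, one for each $\mathbf t_1$, together cover at most a fraction $2^{-\sigma}/\epsilon^2=\epsilon$ of the strings $\mathbf c$. By Lemma 1, the probability is at most $\beta+2\epsilon$.

*Step 2: Given Stage 1, $\Pr[\mathbf k\in\mathcal E]\le2\epsilon$ for any set $\mathcal E$ of density at most $\beta$.*

If transmitter 1 deviates, a union bound over $b_0$ gives $2^\sigma\beta$. If transmitter 2 deviates, it chooses $\mathbf a_2$ before seeing $b_0$. The probability is then at most $\Pr[\mathbf a_1\in\mathcal E^*]+\epsilon\le\beta+\epsilon$, by Lemma 2.

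*Step 3: For any sets $\mathcal G(\mathbf t_j)$ of density at most $\beta^3$, $\Pr[(\mathbf t_i,\mathbf k,\mathbf p_i)\in\mathcal G(\mathbf t_j)]\le6\epsilon$.*

The values of $\mathbf t_i$ whose section of $\mathcal G(\mathbf t_j)$ has density above $\beta^2$ form a set of density at most $\beta$. For any other $\mathbf t_i$, the values of $\mathbf k$ whose section has density above $\beta$ form a set of density at most $\beta$. Steps 1 and 2 bound these two events. Outside them, the independent uniform string $\mathbf p_i$ falls in its section with probability at most $\beta\le\epsilon$.

*Step 4: For any sets $\mathcal S(\mathbf t_j)$ of density at most $\beta^4/2$, $\Pr[(\mathbf z_i,\tilde{\mathbf k})\in\mathcal S(\mathbf t_j)]\le7\epsilon$.*

Let $\mathcal S_{\mathbf z}$ be the section of $\mathcal S(\mathbf t_j)$ at $\mathbf z_i=\mathbf z$. Let $\mathcal G(\mathbf t_j)$ contain the pairs $(\mathbf z,\mathbf k_j)$ for which $\mathcal S_{\mathbf z}$ has density above $\beta$, or $\mathbf k_j\in\mathcal S_{\mathbf z}^*$. By Lemma 2, its density is at most $\beta^3/2+\beta^4/2\le\beta^3$. As $(\mathbf z_i,\mathbf k_j)$ is a rearrangement of $(\mathbf t_i,\mathbf k,\mathbf p_i)$, Step 3 applies. Outside $\mathcal G(\mathbf t_j)$, the independence of $b_i$ and $\mathbf v$ gives $\Pr[\tilde{\mathbf k}\in\mathcal S_{\mathbf z_i}\mid\mathbf v]<\epsilon$.

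*The leakage.* Take any lists $\mathcal L(O)$ of size at most $2^{r_i}/\epsilon^2$. Let $\mathcal S(\mathbf t_j)$ contain the pairs $(\mathbf z,\tilde{\mathbf k})$ such that $\mathbf z\in\mathcal L(\mathbf t_j,\tilde{\mathbf k},\Lambda)$ for some $\Lambda$. By (b), for large $N$, its density is at most

$$
2^{\,r_i+NP_j-N(T_i+P_i+K_i)+O(\sigma)}=2^{-N^{3/4}+O(\sqrt N)}\le\beta^4/2.
$$

Hence, Lemma 1 applies with $\eta=7\epsilon$, and $(O,s_i,W_i)$ is within $8\epsilon$ of $(O,s_i,U)$. Coupling $W_i$ with $U$ given $(O,s_i)$ and using Fano's inequality gives

$$
I(W_i;O,s_i)\le8\epsilon r_i+H_2(8\epsilon),
$$

where $H_2$ is the binary entropy. This bound is the same for all deviations and tends to zero. ∎

For $C=0$, there is nothing to achieve. For $C>0$, by symmetry and closure, it suffices to consider rationals $R_1\ge R_2>0$ for which the constraint involving $C$ is strict.

### C. Very high interference regime $(\alpha\ge2)$

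For $(R_1,R_2)\in\mathcal R_A$, choose

$$
P_1=(R_1-d)^+,\quad T_1=R_1-P_1,\quad T_2=R_2+P_1,\quad P_2=K_1=K_2=0.
$$

Condition (a) follows from $R_1\le n$ and $R_1+R_2\le2d$. Conditions (b) and (c) are immediate, and the left side of (d) equals $R_1+R_2$. This choice is valid for every $\alpha>1$.

### D. High interference regime $(1<\alpha<2)$

It remains to achieve the pairs in $\mathcal R_B$ with $R_1+R_2>2d$. For these, $R_1>d$. Choose $T_1=T_2=d$ and

$$
P_1=\min\{R_1,\ R_1+R_2-d\},\quad P_2=R_2,\quad K_1=(R_2-d)^+,\quad K_2=P_1-d.
$$

Then $P_1+K_1=R_1+R_2-d$ and $P_2+K_2=R_2+P_1-d$, which gives (b). Both sums are at most $m$, since $R_1+R_2\le n$. They are at most $d+P_2$ and $d+P_1$, respectively, since $R_1,R_2\le2d$. This gives (a).

Condition (c) holds because $P_2=R_2$, and $P_1=R_1$ whenever $K_1>0$. Finally, $K_1+K_2=R_1+R_2-2d$ and $P_1\le d+R_2$, so the left side of (d) equals $R_1+2R_2$.

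## V. Outer Bounds

In Secs. V-A and V-B, fix a sequence of codes with rates tending to $(R_1,R_2)$, vanishing error probability and $\Delta_i=o(N)$. Each bound comes from a deviation that lets the eavesdropper place the message in a short list. The deviations are described for transmitter 2, and the statements also hold with the users interchanged.

**Lemma 3.** *Let $p>0$. Suppose that, for infinitely many $N$, there are a deviation with coins $\Omega$, a list $\mathcal L$ computed from $(\tilde{\mathbf y}_2,\Omega)$, and an event $\mathcal F$ of probability at least $p$ on which $W_1\in\mathcal L$. If $\mathbb E[|\mathcal L|\,1_{\mathcal F}]\le2^{N\gamma+o(N)}$, then $R_1\le\gamma$.*

*Proof:* By Markov's inequality, with probability at least $p/2$, the list contains $W_1$ and has size at most $(2/p)2^{N\gamma+o(N)}$. If $R_1>\gamma$, conditioning on the indicator of this event gives

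$$
I(W_1;\tilde{\mathbf y}_2,\Omega)\ge\tfrac p2N(R_1-\gamma)-o(N).
$$

This contradicts $\Delta_1=o(N)$. ∎

### A. Interference no stronger than the signal $(\alpha\le1)$

Transmitter 2 confers honestly and then sends $\mathbf D^2\mathbf x_2$ in place of $\mathbf x_2$. By (1), $\tilde{\mathbf y}_2=\mathbf D\mathbf y_1$, where $\mathbf y_1$ is the output of the honest run. This leaves $2^{Nd}$ possibilities for $\mathbf y_1$. Applying $g_1$ to each and using Lemma 3 gives $R_1\le m-n$.

### B. High and very high interference regimes $(\alpha>1)$

Let $\bar{\mathbf x}$ denote the top $Nd$ entries of $\mathbf x$. The image $\mathcal U$ of $\mathbf D$ consists of the $2^{Nm}$ vectors with $\bar{\mathbf u}=\mathbf 0$. By changing its input, transmitter 2 can add any element of $\mathcal U$ to $\mathbf y_2$. Also, (1) gives

$$
\bar{\mathbf y}_1=\bar{\mathbf x}_2,\qquad\mathbf y_1=\mathbf x_2\oplus\mathbf D^2\mathbf x_2\oplus\mathbf D\mathbf y_2.\tag{7}
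$$

**Lemma 4.** $R_i\le\min\{n,C,2d\}$.

*Proof:* The first bound holds because $\mathbf y_1$ has $Nn$ bits. For the second, let transmitter 2 be honest and let receiver 2 know $S_2$. At most $2^{NC}$ transcripts are consistent with $S_2$, and each gives one candidate for $\mathbf y_1$ through (7).

For the third, suppose $n>2d$. Transmitter 2 confers honestly and chooses its input so that

$$
\tilde y_2[l]=x_1[l]\oplus x_2[l+Nd]=y_1[l+Nd],\qquad Nd<l\le N(n-d).
$$

Only the top $2Nd$ entries of $\mathbf y_1$ remain unknown. Lemma 3 completes the proof in both cases. ∎

The remaining bounds depend on how sensitive each decoder is to its bottom $m$ levels. Define

$$
\rho_i(\bar{\mathbf y},w)\triangleq2^{-Nm}\big|\{\mathbf u\in\mathcal U:g_i(\mathbf y\oplus\mathbf u)=w\}\big|,\qquad
\lambda_i\triangleq-\tfrac1N\log\rho_i(\bar{\mathbf y}_i,W_i).
$$

When both messages are decoded correctly in the honest run, $(\lambda_1,\lambda_2)\in[0,m]^2$. There is a point $(\ell_1,\ell_2)\in[0,m]^2$ such that, for every $\delta>0$, the event

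$$
\mathcal E_\delta\triangleq\{\text{both decoders are correct},\ |\lambda_1-\ell_1|\le\delta,\ |\lambda_2-\ell_2|\le\delta\}
$$

satisfies $\limsup_N\Pr[\mathcal E_\delta]>0$. Otherwise, a finite cover of the square would show that the probability of correct decoding tends to zero. Fix such a point.

**Lemma 5.** $R_i\le\ell_i+(d-\ell_j)^+$.

*Proof:* The coins are $S_2$ and a function $\phi:\{0,1\}^{Nd}\to\mathcal U$ with independent uniform values. Transmitter 2 confers honestly and produces $\tilde{\mathbf y}_2=\mathbf y_2\oplus\phi(\bar{\mathbf x}_2)$.

Receiver 2 retains each $\mathbf t$ for which $g_2(\tilde{\mathbf y}_2\oplus\phi(\mathbf t))=W_2$. For each retained $\mathbf t$, it lists the messages $w$ with $\rho_1(\mathbf t,w)\ge2^{-N(\ell_1+\delta)}$, of which there are at most $2^{N(\ell_1+\delta)}$.

Given an honest run in $\mathcal E_\delta$, the list contains $W_1$, and each $\mathbf t\ne\bar{\mathbf x}_2$ is retained with probability $\rho_2(\bar{\mathbf y}_2,W_2)\le2^{-N(\ell_2-\delta)}$. The expected list size is thus at most $(1+2^{N(d-\ell_2+\delta)})2^{N(\ell_1+\delta)}$. Apply Lemma 3 and let $\delta\to0$. ∎

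The next deviation uses both routes to receiver 2. It leaks the first $\tau$ cooperative bits through the honest transmitter, and the effect of the later bits through the direct link. Let $p_i(\cdot\mid\mathbf w)$ denote the honest law of $\mathbf x_i$, or of $\bar{\mathbf x}_i$, given a prefix $\mathbf w$. Define

$$
J_i(\tau)\triangleq m+\frac1N\log\frac{p_j(\mathbf x_j\mid\mathbf v)}{p_j(\bar{\mathbf x}_j\mid\mathbf v^\tau)}.
$$

**Lemma 6.** *Fix $\delta>0$, reals $\theta_1,\theta_2$, and a nonrandom $\tau\in\{0,\dots,L\}$ for each $N$. Suppose that the event*

$$
\mathcal F\triangleq\mathcal E_\delta\cap\{\tau=L\text{ or }J_1(\tau)\le\theta_1\}\cap\{\tau=0\text{ or }J_2(\tau)\ge\theta_2\}
$$

*satisfies $\limsup_N\Pr[\mathcal F]>0$. Then*

$$
R_1\le\max\{0,\ \theta_1-\ell_2+\delta,\ C-\theta_2+\delta\}.
$$

*The last term can be omitted if $\tau=0$ for all $N$.*

*Proof:* The coins are the following independent variables:

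- an initial state $S_2$;
- a state $S_2(\mathbf w)$ drawn from the law of $S_2$ given $\mathbf v^\tau=\mathbf w$, for each $\tau$-bit prefix with $p(\mathbf w)>0$;
- an exponential variable $E_{\mathbf z}$ of mean 1, for each $\mathbf z\in\{0,1\}^{Nn}$;
- a uniform element $\phi(\mathbf w,\mathbf z)$ of $\mathcal U$, for each pair $(\mathbf w,\mathbf z)$.

*The deviation.* Transmitter 2 follows the code with state $S_2$ for the first $\tau$ bits, and with state $S_2(\mathbf v^\tau)$ afterwards. By (3), the triple $(S_1,S_2(\mathbf v^\tau),\mathbf v)$ has the law of an honest run. Let $W_2$, $\mathbf x_2$ and $\mathbf y_2$ refer to this run. The transmitter computes

$$
\mathbf z=\arg\min_{\mathbf z'}\frac{E_{\mathbf z'}}{p_2(\mathbf z'\oplus\mathbf D^2\mathbf x_2\mid\mathbf v)},\qquad\hat{\mathbf x}_2=\mathbf z\oplus\mathbf D^2\mathbf x_2,
$$

and produces $\tilde{\mathbf y}_2=\mathbf y_2\oplus\phi(\mathbf v^\tau,\mathbf z)$.

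Given the run, the minimum is over independent exponential variables whose rates sum to one. Hence, the minimum is exponential with mean 1, and $\hat{\mathbf x}_2$ has law $p_2(\cdot\mid\mathbf v)$. Given $(S_1,\mathbf v)$, the vector $\hat{\mathbf x}_2$ is therefore a copy of $\mathbf x_2$ that is independent of $S_2(\mathbf v^\tau)$. Further,

$$
\mathbf z\oplus\mathbf D\mathbf y_2=\hat{\mathbf x}_2\oplus\mathbf D\mathbf x_1.\tag{8}
$$

Let $\mathcal F'$ be the event that all of the following hold:

1. The run lies in $\mathcal F$.
2. $g_1(\hat{\mathbf x}_2\oplus\mathbf D\mathbf x_1)=W_1$ and, if $\tau<L$, then $J_1(\tau)\le\theta_1$ with $\hat{\mathbf x}_2$ in place of $\mathbf x_2$.
3. $E_{\mathbf z}\le Np_2(\hat{\mathbf x}_2\mid\mathbf v)$.
4. $A_1(\mathbf v)\ge2^{-N(C+\delta)}$.

Given $(S_1,\mathbf v)$, the first two conditions are independent, and each has probability at least $\Pr[\mathcal F\mid S_1,\mathbf v]$. The third fails with probability $e^{-N}$. The fourth fails with probability at most $2^{-N\delta}$: given the state of transmitter 2, an honest transcript takes at most $2^{NC}$ values, with probabilities $A_1(\mathbf v)$. By Jensen's inequality, $\Pr[\mathcal F']\ge\Pr[\mathcal F]^2-o(1)$.

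*The list.* Receiver 2 considers every transcript $\mathbf v'$ with $p(\mathbf v')>0$ whose $\tau$-bit prefix $\mathbf w'$ is consistent with $S_2$, and which is itself consistent with $S_2(\mathbf w')$. From the coins, it computes the corresponding $W_2'$, $\mathbf x_2'$ and $\mathbf z'$, and sets

$$
\mathbf y_2'=\tilde{\mathbf y}_2\oplus\phi(\mathbf w',\mathbf z'),\qquad\mathbf x_1'=\mathbf y_2'\oplus\mathbf D\mathbf x_2'.
$$

It lists $g_1(\mathbf z'\oplus\mathbf D\mathbf y_2')$ if three tests are passed:

- (T1) $g_2(\mathbf y_2')=W_2'$.
- (T2) If $\tau<L$, then $E_{\mathbf z'}\le N2^{N(\theta_1-m)}p_2(\bar{\mathbf z}'\mid\mathbf w')$.
- (T3) If $\tau>0$, then $A_1(\mathbf v')\ge2^{-N(C+\delta)}$ and $p_1(\mathbf x_1'\mid\mathbf v')\ge2^{N(\theta_2-m)}p_1(\bar{\mathbf x}_1'\mid\mathbf w')>0$.

The vectors $\mathbf z$ and $\hat{\mathbf x}_2$ have the same top part. Hence, on $\mathcal F'$, the true transcript passes all three tests, and the list contains $W_1$ by (8).

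*Entries from the true prefix.* If $\tau=L$, there is at most one such entry. Otherwise, the listed message, (T1) and (T2) depend on $\mathbf v'$ only through $\mathbf z'$. The expected number of strings $\mathbf z'$ that satisfy (T2) is at most the sum of the thresholds, which is $N2^{N\theta_1}$.

The event $\mathcal F'$ does not depend on $\phi$. On this event, given everything except $\phi$, each $\mathbf z'\ne\mathbf z$ passes (T1) with probability $\rho_2(\bar{\mathbf y}_2,W_2)\le2^{-N(\ell_2-\delta)}$. The contribution to $\mathbb E[|\mathcal L|\,1_{\mathcal F'}]$ is at most

$$
1+N2^{N(\theta_1-\ell_2+\delta)}.\tag{9}
$$

*Entries from false prefixes.* There are none if $\tau=0$. Otherwise, condition on $S_1$, $S_2$, $S_2(\mathbf v^\tau)$, $\phi(\mathbf v^\tau,\cdot)$ and all the exponential variables. These determine $\tilde{\mathbf y}_2$, whose top part is $\bar{\mathbf x}_1$.

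Let $\mathbf w'\ne\mathbf v^\tau$ be consistent with $S_2$. By (T3), it may be assumed that $p_1(\bar{\mathbf x}_1\mid\mathbf w')>0$. An extension $\mathbf v'$ of $\mathbf w'$ is consistent with $S_2(\mathbf w')$ with probability $A_2(\mathbf v')/A_2(\mathbf w')$. Given such a state, $\mathbf x_1'$ is uniform on $\mathbf x_1\oplus\mathcal U$. By Markov's inequality, it meets the second condition of (T3) with probability at most

$$
2^{-N\theta_2}\,\frac{p_1(\bar{\mathbf x}_1\mid\mathbf v')}{p_1(\bar{\mathbf x}_1\mid\mathbf w')}.
$$

The indicator of the first condition of (T3) is at most $2^{N(C+\delta)}A_1(\mathbf v')$. By (3), $A_1(\mathbf v')A_2(\mathbf v')/A_2(\mathbf w')=A_1(\mathbf w')p(\mathbf v'\mid\mathbf w')$. The expected number of entries is therefore at most

$$
2^{N(C+\delta-\theta_2)}\sum_{\mathbf w'}A_1(\mathbf w')\sum_{\mathbf v'}p(\mathbf v'\mid\mathbf w')\frac{p_1(\bar{\mathbf x}_1\mid\mathbf v')}{p_1(\bar{\mathbf x}_1\mid\mathbf w')}\ \le\ 2^{N(C+\delta-\theta_2)}.\tag{10}
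$$

Here the inner sum equals one, and the values $A_1(\mathbf w')$ sum to at most one over the prefixes consistent with $S_2$. The result follows from (9), (10) and Lemma 3. ∎

**Lemma 7.** *If $R_1,R_2>0$, then $R_i+\ell_j\le n$ and $R_1+R_2+\min\{\ell_1,\ell_2\}\le C$.*

*Proof:* As $\bar{\mathbf x}_2$ has $Nd$ bits, $J_1(0)\le m-\frac1N\log p_2(\bar{\mathbf x}_2)\le n+\delta$, except with probability $2^{-N\delta}$. Lemma 6 with $\tau=0$ and $\theta_1=n+\delta$ gives the first claim as $\delta\to0$.

For the second claim, set $\theta_i=R_i+\ell_j-2\delta$. Choose a grid of times from $0$ to $L$ with gaps of at most $\delta N$. Since $L\le2NC$, the number of grid points can be bounded independently of $N$. For consecutive grid points $\tau'<\tau$,

$$
J_i(\tau')-J_i(\tau)=\frac1N\log\frac{p_j(\bar{\mathbf x}_j\mid\mathbf v^\tau)}{p_j(\bar{\mathbf x}_j\mid\mathbf v^{\tau'})}\le-\frac1N\log p(\mathbf v^\tau\mid\mathbf v^{\tau'})\le2\delta,\tag{11}
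$$

where the last inequality fails with probability at most $2^{-N\delta}$.

Consider a run in $\mathcal E_\delta$ on which (11) holds throughout. Let $\tau$ be the first grid point at which $J_1(\tau)\le\theta_1$ or $J_2(\tau)\le\theta_2$, and let $\tau=L$ if there is none. If $\tau>0$, both quantities exceeded their thresholds at the preceding grid point. Hence, for some $i$,

$$
\big(\tau=L\ \text{ or }\ J_i(\tau)\le\theta_i\big)\quad\text{and}\quad\big(\tau=0\ \text{ or }\ J_j(\tau)\ge\theta_j-2\delta\big).
$$

The number of pairs $(i,\tau)$ is bounded. So there are a fixed $i$ and a nonrandom $\tau$ for each $N$ that satisfy the hypothesis of Lemma 6 for user $i$, with thresholds $\theta_i$ and $\theta_j-2\delta$. It follows that

$$
R_i\le\max\{0,\ R_i-\delta,\ C-R_j-\ell_i+5\delta\}.
$$

Since $R_i>0$, only the last term can be as large as $R_i$. Letting $\delta\to0$ proves the claim. ∎

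*Proof of the converse of Theorem 1 for $\alpha>1$:* If one rate is zero, Lemma 4 places the pair in $\mathcal R_A$. Otherwise, Lemma 7 gives $R_1+R_2\le C$, so the pair is again in $\mathcal R_A$ if $R_1+R_2\le2d$.

Suppose that $R_1+R_2>2d$. If $\ell_1,\ell_2\le d$, adding the two inequalities of Lemma 5 would give $R_1+R_2\le2d$. Hence, after relabeling, $\ell_1>d$, and Lemma 5 gives $\ell_2\ge R_2$. If $\ell_2\ge d$, it also gives $\ell_1\ge R_1$. If $\ell_2<d$, then $\ell_1>\ell_2\ge R_2$. In both cases, $\min\{\ell_1,\ell_2\}\ge\min\{R_1,R_2\}$. Lemma 7 now yields

$$
R_1+R_2\le R_1+\ell_2\le n,\qquad R_1+R_2+\min\{R_1,R_2\}\le C.
$$

Together with Lemma 4, this places the pair in $\mathcal R_B$. ∎

### C. Perfect secrecy

*Proof of Theorem 2:* Suppose that a code has zero error, zero leakage and $|\mathcal W_1|,|\mathcal W_2|\ge2$. Only states and prefixes of positive probability are considered. Call $W_i$ *open* at a prefix $\mathbf w$ if the states of transmitter $i$ consistent with $\mathbf w$ carry at least two different messages.

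Let $W_2$ be open at $\mathbf w$, and let $s,s'$ be consistent states with different messages. Define

$$
\mu_s(\mathbf y\mid w_1)\triangleq\Pr[\mathbf v\text{ begins with }\mathbf w,\ \mathbf y_2=\mathbf y\mid W_1=w_1,\ S_2=s].
$$

Compare two deviations. The first uses $s$ throughout. The second uses $s$, but switches to $s'$ if $\mathbf w$ is reached. Their output laws differ by $\mu_{s'}-\mu_s$, so this difference does not depend on $w_1$. By zero error, $\mu_s$ and $\mu_{s'}$ are supported on different decoding sets of receiver 2. Hence, $\mu_s$ itself does not depend on $w_1$. Summing over $\mathbf y$ shows that every $w_1$ is possible at $\mathbf w$, so $W_1$ is open there.

By symmetry, $W_1$ is open exactly when $W_2$ is. Both are open at the start, and a cooperative bit does not change the consistent states of the transmitter that receives it. By induction, both are open at every complete transcript.

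At a complete transcript, however, $s$ determines $\mathbf x_2$. Then $\mathbf y_2$ determines $\mathbf y_1$ by (7), and hence $W_1$. The nonzero measures $\mu_s(\cdot\mid w_1)$ thus have disjoint supports and cannot be equal. This is a contradiction.

To serve user 1 alone, transmitter 1 passes $W_1$ to transmitter 2, which sends it on its top $\min\{n,2d\}$ levels. Transmitter 1 sends a fresh uniform element of $\mathcal U$. This does not disturb those levels at receiver 1, and it makes $\tilde{\mathbf y}_2$ independent of $W_1$ under every deviation. The rate $\min\{C,n,2d\}$ is thus achieved, and it is optimal by Lemma 4. ∎

## VI. Discussion

### A. Numerical Examples

The table compares the symmetric rates obtained in [1], where the transmitters follow the scheme, with the symmetric capacity of Theorem 1.

| $(m,n)$ | $C$ | Rate in [1] | Capacity with deviations |
|---|---|---|---|
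| $(4,2)$ | 0 | 2 | 2 |
| $(4,2)$ | 2 | 4 | 2 |
| $(5,4)$ | 0 | 2 | 1 |
| $(5,4)$ | 4 | 5 | 1 |
| $(2,4)$ | 2 | 2.5 | 1 |
| $(2,4)$ | 4 | 4 | 2 |

For $m=3$ and $n=4$, (4) gives $R_S=C/2$ up to $C=2$. The capacity then stays at $1$ until $C=3$, and grows as $C/3$ until it reaches $2$ at $C=6$. It is therefore not concave in $C$. At $C=4$, the pairs $(2,1)$ and $(1,2)$ are achievable, but the symmetric capacity is only $4/3$.

### B. Further Remarks

1. Time sharing fails because a deviating transmitter can use a later phase to leak what it learned in an earlier one. For the same reason, the guarantee covers one block, and does not automatically extend to later blocks in which the transmitter retains its memory.
2. The absence of a side link is essential for $\alpha>1$. If transmitter 2 could hand $\mathbf x_2$ to receiver 2, then (7) would reveal $W_1$.
3. In [1], the cooperative bits are exchanged during the transmission, subject to causality. The result for $\alpha\le1$ holds in that model too, because the deviation acts on each channel use separately. For $\alpha>1$, causality restricts both the scheme and the deviations, and the region for that model is not determined here.
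4. For the deterministic Z channel with honest transmitters, perfect, strong and weak secrecy give the same region [6]. Here, strong and weak secrecy agree. The scheme of Sec. IV has zero error, so the loss in Theorem 2 is caused by requiring the leakage to be exactly zero.

## VII. Conclusions

This work determined the secrecy capacity region of the SLDIC when the transmitters confer before the block and either may deviate to help its own receiver. Cooperation gives no gain for $\alpha\le1$. For $\alpha>1$, it makes secrecy possible even though each transmitter carries the other user's codeword, because the honest transmitter can limit how much the deviator tells its receiver. The region is nonconvex precisely for the parameters in Corollary 1. Explicit codes, the causal cooperation model for $\alpha>1$, and the Gaussian channel remain open.
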